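# Minimal ℓ₀ Norm Solutions of Gaussian Equalities, Inequalities and Convex Constraints: A Sharp Threshold and a (2+ε)-Approximation at Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a $d\times n$ standard Gaussian matrix, and let $K$ be any nonempty closed convex set that excludes the origin and does not depend on $G$. We show that $\min\|x\|_0$ subject to $Gx\in K$ is asymptotic in probability to a number $s_0$ defined by a one-parameter Gaussian integral, provided that $\log n\ll s_0\ll n$. Under the same assumption, a randomized algorithm finds an exactly feasible point within a factor $2+\varepsilon$ of the sparsest one, with probability tending to one. It solves polynomially many convex programs, which are linear or quadratic when $K$ is polyhedral. For independent Gaussian equalities and inequalities with fixed right-hand sides, in the same sparsity range, the minimum has an elementary formula and the factor improves to $1+\varepsilon$.

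**Keywords:** ℓ₀ minimization, linear inequalities, convex constraints, conic intrinsic volumes, approximation algorithms

## 1. Introduction

Our subject is the problem

$$s_*=\min_x\ \|x\|_0\quad\text{s.t.}\quad Gx\in K. \tag{1}$$

Here $\|x\|_0$ counts the nonzero components of $x$, and $G\in R^{d\times n}$ has independent standard normal entries. The set $K\subset R^d$ is nonrandom, nonempty, closed and convex, with $0\notin K$. Stacking matrices $A$ and $B$ into $G$ gives the special case

$$\min_x\ \|x\|_0\quad\text{s.t.}\quad Ax=a,\ Bx\ge b. \tag{2}$$

Two-sided inequalities, residual bounds in any norm and conic constraints are further instances. Correlated rows are also covered, since a constraint $MGx\in K$ can be rewritten using the preimage of $K$ under $M$.

Fung and Mangasarian [8] proved that a bounded version of (2) is equivalent to ℓₚ minimization for small $p$, and computed local solutions by finitely many linear programs. On random inequalities these were sparser than the ℓ₁ solutions. Their theory does not bound the gap between a local solution and the optimum, and in the worst case no constant approximation factor is possible unless P = NP [1]. Two questions therefore remain for random data. How sparse is the sparsest solution? How close to it can one get with polynomially many convex programs?

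We associate with $K$ and $n$ a number $s_0$, defined in (4) below. When $\log n\ll s_0\ll n$, we prove the following, with no further condition on $K$ or $d$.

- The ratio $s_*/s_0$ tends to one in probability (Proposition 1).
- For each fixed $\varepsilon>0$, a polynomial algorithm finds a feasible $x$ with $\|x\|_0\le(2+\varepsilon)s_*$, with probability tending to one (Proposition 2).

For (2), in the same sparsity range, we evaluate the minimum and improve the factor to $1+\varepsilon$ (Proposition 3). Our model differs from the experiments of [8] in two respects: we impose no bound on $\|x\|_\infty$, and the right-hand sides are not generated from a planted solution.

When the support of $x$ is fixed in advance, the feasibility threshold is known from Cover [5] for homogeneous inequalities, and from Amelunxen, Lotz, McCoy and Tropp [2] for general cones. Proposition 1 is the counterpart of the latter result when the support is optimized. The closest work that we know on optimized supports concerns particular sets. For a Euclidean ball of fixed relative radius, sparse regression codes attain the Gaussian rate-distortion bound by greedy selection with geometric weights [16], and optimal selection is analyzed by a refined second moment argument in [17]. For homogeneous inequalities, Xu, Ohzeki and Kabashima [18] give a nonrigorous replica calculation.

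We borrow the geometric weights from [16]. We also use Talagrand's coordinatewise coupling [14], Föllmer's representation of entropy as the cost of an adapted drift (see [11]), and simulation by rejection sampling as in [10].

Section 2 defines the threshold and proves the lower bound. Section 3 shows how a near solution can be completed to an exact one. Section 4 gives the algorithm, and Section 5 proves that the threshold is attained. Section 6 treats problem (2), and Section 7 concludes.

Our notation is as follows. A prime denotes transposition, a dot denotes differentiation, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The standard Gaussian measure in any dimension is $\gamma$, and $g$ is a vector with that law, independent of everything else. Densities are taken with respect to $\gamma$ unless stated otherwise. If a law $\nu$ has density $f$, its relative entropy is $H(\nu)=\int f\log f\,d\gamma$. Limits are taken as $n\to\infty$, with $d$ and $K$ depending arbitrarily on $n$. We write $\alpha\ll\beta$ for $\alpha/\beta\to0$, and "w.h.p." for "with probability tending to one". Constants may depend on a fixed $\varepsilon\in(0,1/10]$.

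## 2. The Threshold for the ℓ₀ Norm Minimization Problem

Let $C$ be the closure of $\bigcup_{t>0}tK$. Let $Q=\{q: q'y\le0\ \text{for all }y\in K\}$ be its polar cone, and let $\Pi$ be the projection onto $Q$. The distance from $y$ to $C$ is $\Delta(y)=\|\Pi y\|$. For $u\ge0$ define

$$\lambda_u=e^{2u}-1,\qquad F(u)=-\log E\exp\big(-\lambda_u\Delta(g)^2/2\big). \tag{3}$$

Let $\mu_u$ be the law with density $\exp(F(u)-\lambda_u\Delta^2/2)$. Then $H(\mu_u)\le F(u)$.

The conic intrinsic volumes of $Q$ form the law of a random variable $V\in\{0,\dots,d\}$. We need two known properties of it.

- The variable $\Delta(g)^2$ is distributed as a chi-square variable with $V$ degrees of freedom [12, Corollary 3.2].
- A uniformly random $j$-dimensional subspace meets $C\setminus\{0\}$ with probability at most $2P(V\le j)$. This follows from the conic Crofton formula [2].

The first property gives $F(u)=-\log Ee^{-uV}$. Thus $F$ is smooth, concave and nondecreasing, with $F(0)=0$. Define

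$$s_0=\min\Big\{s\in[1,n]:\ F(u)\le s\big(\log(n/s)+u\big)\ \text{ for all }u\ge0\Big\}. \tag{4}$$

**Proposition 1 (Sharp Threshold for Every Convex Constraint).** *If $\log n\ll s_0\ll n$, then $s_*/s_0\to1$ in probability.*

The lower bound is a counting argument.

**Lemma 1.** *For $1\le s\le n$ and $u\ge0$,*
$$P(s_*\le s)\le2\exp\big(s(\log(n/s)+1+u)-F(u)\big).$$

**Proof:** There are at most $(en/s)^s$ sets of $\lfloor s\rfloor$ columns. The span of each meets $K$ with probability at most $2P(V\le s)\le2e^{us-F(u)}$. ■

Under the assumption of Proposition 1, the inequality in (4) fails for some $u$ when $s=(1-\varepsilon/2)s_0$. Applying Lemma 1 with that $u$ and with $s=(1-\varepsilon)s_0$ gives

$$s_*>(1-\varepsilon)s_0\quad\text{w.h.p.} \tag{5}$$

The upper bound is proved in Section 5. Throughout Sections 3–5, $s$ satisfies $\log n\ll s\ll n$, and $L=\log(n/s)$. Hence $L\to\infty$ and $L=o(s)$.

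## 3. Completing a Near Solution

For $v>0$ put $\sigma=e^{-v}$ and $\rho=\sqrt{1-\sigma^2}$. Given $Y\sim\nu$ with $H(\nu)<\infty$, let $Z=\rho Y+\sigma g$, and let $h(v)$ be the relative entropy of the law of $Z$. Entropy contraction and de Bruijn's identity for the Ornstein–Uhlenbeck semigroup [3] state that

$$0\le h(v)\le\rho^2H(\nu),\qquad \dot h(v)=\frac{\sigma^2}{\rho^2}\,E\Big\|Z-\frac{E[g\mid Z]}{\sigma}\Big\|^2. \tag{6}$$

The vector inside the norm is the gradient of the log-density of $Z$.

The next lemma shows that the slope of $F$ bounds the number of random columns needed to turn a sample of $\mu_u$ into an exact solution.

**Lemma 2 (Completion).** *Suppose that*

$$u_0=O(L),\quad F(u_0)=O(sL),\quad \dot F(u_0)\le s,\quad u=\lceil u_0+2L^{3/4}\rceil. \tag{7}$$

*There is a constant $c>0$ such that $Y\sim\mu_u$ has the following property w.h.p. Let $W$ be an independent standard Gaussian matrix with $\lceil(1+\varepsilon)s\rceil$ columns. With conditional probability at least $1-e^{-cs}$, the span of $W$ and $\hat y$ meets $K$ for every $\hat y$ satisfying*

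$$\|\hat y-Y\|\le e^{-u}L^{3/4}\sqrt s. \tag{8}$$

**Proof:** Put $\bar v=u-\log L$ and
$$\varphi(y)=\min_{0\le t\le e^{\bar v}}E\Delta(g+ty)^2.$$
We first show that $\varphi(Y)\le(1+\varepsilon/2)s$ w.h.p.

Suppose instead that, along a subsequence, the opposite event has probability bounded away from zero. Let $\nu$ be $\mu_u$ conditioned on that event, and now let $Y\sim\nu$. Then
$$H(\nu)+\tfrac12\lambda_uE\Delta(Y)^2=F(u)+O(1)=O(sL).$$
In particular $\beta:=(E\Delta(Y)^2)^{1/2}=O(e^{-u}\sqrt{sL})$. By homogeneity of $\Delta$,
$$\delta(v):=E\Delta(Z)^2/\sigma^2\ge E\varphi(Y)\ge(1+\varepsilon/2)s\qquad(0<v\le\bar v).$$

For $q=\Pi Z$ we have $q'Z=\|q\|^2$ and $q'Y\le\|q\|\Delta(Y)$. Since $g/\sigma-Z=(\rho^2Z-\rho Y)/\sigma^2$, it follows that
$$E\,q'(g/\sigma-Z)\ge\sigma^{-2}\big(\rho^2E\|q\|^2-\rho\beta(E\|q\|^2)^{1/2}\big).$$
The Cauchy–Schwarz inequality and (6) now give
$$\sqrt{\dot h(v)}\ge\rho\sqrt{\delta(v)}-\beta/\sigma.$$
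For $L^{3/4}/2\le v\le\bar v$ we have $\rho=1-o(1)$ and $\beta/\sigma=o(\sqrt s)$. Hence $\dot h(v)\ge(1-o(1))\delta(v)$ uniformly on this interval.

Because $0\le h=O(sL)$, some $v_1\in[u_0+L^{3/4}/2,\ u_0+L^{3/4}]$ has $\delta(v_1)=O(sL^{1/4})$. The Gibbs variational principle applied to (3) gives $h(v_1)\ge F(v_1)-\delta(v_1)/2$. Therefore
$$\begin{aligned}(1+\varepsilon/2-o(1))\,s(\bar v-v_1)&\le h(\bar v)-h(v_1)\\&\le F(u)-F(v_1)+O(sL^{1/4})\\&\le s(u-v_1)+O(sL^{1/4}).\end{aligned}$$
This is impossible, since $u-v_1\ge L^{3/4}$ and $u-\bar v=\log L$.

Now fix $y$ with $\varphi(y)\le(1+\varepsilon/2)s$, and let $t$ attain the minimum defining $\varphi(y)$. Gordon's min–max comparison ([9], in the form given in [15]) yields
$$P\Big(\min_{q\in Q,\ \|q\|=1}\big(\|W'q\|-tq'y\big)<\tau\Big)\le2P\big(\|\tilde g\|-\Delta(g+ty)\le\tau\big),$$
where $\tilde g$ is standard Gaussian in dimension $\lceil(1+\varepsilon)s\rceil$. Take $\tau=\varepsilon\sqrt s/10$. The variable on the right has mean at least $2\tau$ for large $s$. By Gaussian concentration, the right side is at most $e^{-cs}$.

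If the span of $W$ and $\hat y$ misses $K$, separation gives a unit vector $q\in Q$ orthogonal to that span. When $\hat y$ satisfies (8) with $Y=y$, we then have
$$\|W'q\|-tq'y=tq'(\hat y-y)\le L^{-1/4}\sqrt s<\tau.$$
So this can happen only on the exceptional event just bounded. ■

## 4. A Polynomial Column Selection Algorithm

The algorithm selects columns whose span nearly contains a sample $Y$ of $\mu_u$. It also extracts from the same columns almost as many Gaussian vectors that are independent of $Y$. These spare vectors serve as the matrix $W$ of Lemma 2.

Put $R=1+\lceil2u/\log(1+\varepsilon)\rceil$. Choose weights $c_r\propto(1+\varepsilon)^{-r/2}$ with $\sum_{r=1}^Rc_r^2=1$, so that $c_R\le e^{-u}$. Given a law $\nu$ on $R^d$ with density $f$, let $\pi$ be the law of $z=(z_1,\dots,z_R)$ with density $f(\sum_rc_rz_r)$. Then $\sum_rc_rz_r\sim\nu$ and $H(\pi)=H(\nu)$.

Let $w=(w_1,\dots,w_R)$ be standard Gaussian. Map its scalar coordinates, one at a time, monotonically onto the successive conditional laws of $\pi$. This produces $z\sim\pi$ with $z_r$ depending only on $w_1,\dots,w_r$. Talagrand [14] showed that

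$$E\|z-w\|^2\le2H(\nu). \tag{9}$$

In the following procedure the correction $z_r-w_r$ is applied one round late, when it is already known.

**Algorithm 1 (Steering).** *Take $R$ disjoint pools of $\lfloor n/(L^2R)\rfloor$ unused columns, and set $\zeta_1=0$. For $r=1,\dots,R$ do the following.*

1. *Write $\zeta_r=\|\zeta_r\|\omega$ with $\|\omega\|=1$, and put $\ell_r=\lfloor\|\zeta_r\|^2/((2-2\varepsilon)L)\rfloor$. Select the $\ell_r+2$ columns of pool $r$ whose inner products with $\omega$ are largest in absolute value. Call this matrix $S$, and put $\xi=S'\omega$.*
2. *Draw a Gaussian vector $\eta\in R^{\ell_r+1}$ with identity covariance and mean $(\|\zeta_r\|,0,\dots,0)'$. If $\|\eta\|\le\|\xi\|$, compute from $\xi$ and $\eta$ a matrix $U$ with orthonormal columns and $U'\xi=\eta$, and set $X=SU$. If $\|\eta\|>\|\xi\|$ or the pool is too small, the round fails. In that case set $X=\omega\eta'+(I-\omega\omega')W$ with a new Gaussian matrix $W$.*
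3. *Let $p_r$ be the first column of $X$, and call its other columns spare. Put $w_r=p_r-\zeta_r$, obtain $z_r$ from the coupling, and set $\zeta_{r+1}=\sqrt{1+\varepsilon}\,(z_r-w_r)$.*

*Put $\hat y=\sum_rc_rp_r$ and $Y=\sum_rc_rz_r$.*

To obtain $U$, append one coordinate to $\eta$ so that its norm becomes $\|\xi\|$, and use a Householder reflection.

**Lemma 3.** *Let $u=O(L)$, $\Lambda=\|z-w\|^2$ and $\ell=\sum_r\ell_r$. Then $w$ is standard Gaussian, $Y\sim\nu$, and*
$$\|\hat y-Y\|\le e^{-u}\sqrt\Lambda,\qquad \ell\le\frac{(1+\varepsilon)\Lambda}{(2-2\varepsilon)L}.$$
*Given $(w,z)$, the $\ell$ spare vectors are independent and standard Gaussian. Outside an event of probability $o(1)$, uniformly in $\nu$, the following holds: if $\ell\le2s$, then $\hat y$ and the spare vectors lie in the span of the $\ell+2R$ selected columns.*

**Proof:** Condition on the rounds before round $r$. The selection and the matrix $U$ depend on the pool only through its components along $\omega$. Hence, given these components and $\eta$, the columns of $(I-\omega\omega')X$ are independent standard Gaussians in $\omega^\perp$. This is true whether or not the round fails.

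Since $X'\omega=\eta$, the matrix $X$ is a standard Gaussian matrix with $\zeta_r$ added to its first column. Later rounds do not use the spare vectors, so the distributional claims follow by induction.

The identity $c_{r+1}\zeta_{r+1}=c_r(z_r-w_r)$ gives $\hat y=Y-c_R(z_R-w_R)$. Also $\sum_r\|\zeta_r\|^2\le(1+\varepsilon)\Lambda$. These facts give the two inequalities.

In each pool, the number of columns whose inner product with $\omega$ exceeds $\sqrt{(2-\varepsilon)L}$ in absolute value is binomial, with mean at least $se^{\varepsilon L/3}$. It is at least $3s$ except with probability $e^{-s}$. By a chi-square tail bound, except with probability $e^{-\sqrt L/5}$,
$$\|\eta\|\le\sqrt{\ell_r+1}\,\big(\sqrt{(2-2\varepsilon)L}+L^{1/4}\big)\le\sqrt{(\ell_r+1)(2-\varepsilon)L}.$$
As $R=O(L)=o(s)$, both estimates hold in all rounds w.h.p. When they do, no round with $\ell_r\le2s$ fails. ■

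**Algorithm 2 (Column Selection).** *For all positive integers $s$ and $u$ with $L=\log(n/s)\ge10$ and $u\le2L$, make $\lceil L\rceil$ trials on disjoint sets of columns. In each trial, run Algorithm 1 with $\nu=\mu_u$, add $\max\{0,\lceil(1+\varepsilon)s\rceil-\ell\}$ unused columns, and solve $Gx\in K$ on the selected and added columns. Return the sparsest solution found.*

We count operations on real numbers, Gaussian draws, projections onto $C$, and feasibility problems $Gx\in K$ on a given support. If $K=\{y:My\ge b\}$, then $C=\{y:My\ge tb\text{ for some }t\ge0\}$. The last two operations are then convex quadratic programs and linear programs.

**Proposition 2 (Approximation Guarantee).** *For fixed $\varepsilon\in(0,1/10]$, Algorithm 2 can be implemented with a number of such operations polynomial in $n$ and $d$, so that the following hold.*

*(a) Suppose that $\log n\ll s\ll n$, and that some $u_0\ge0$ satisfies $F(u_0)\le s\log(n/s)$ and $\dot F(u_0)\le s$. Then w.h.p. the algorithm returns a feasible $x$ with $\|x\|_0\le(1+5\varepsilon)s$.*

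*(b) If $\log n\ll s_0\ll n$, then w.h.p. it returns a feasible $x$ with $\|x\|_0\le(2+20\varepsilon)s_*$.*

**Proof:** We first implement the coupling using only samples. Put $J=(dR)^8$. For a scalar coordinate $\alpha$ of $w$, draw $J-1$ further normal variables and find the rank of $\alpha$ among all $J$. Draw $J$ samples from the current conditional law of $\pi$, and output the sample of the same rank.

Write these samples as monotone images of independent normal variables, and let $\tilde\alpha$ be the normal variable that was chosen. The rank is uniform, so $\tilde\alpha$ is standard normal and independent of the past. Thus $z$ is the image of a standard Gaussian vector $\tilde w$ under the coupling in (9). Lemma 3 and its proof are unaffected.

Let $\Phi$ be the normal distribution function. Given the rank, $\Phi(\alpha)$ and $\Phi(\tilde\alpha)$ are independent copies of a uniform order statistic. Hence $E(\Phi(\alpha)-\Phi(\tilde\alpha))^2\le1/(2J)$. The event that $\alpha^2,\tilde\alpha^2\le\frac12\log J$ therefore contributes $O(J^{-1/2})$ to $E(\alpha-\tilde\alpha)^2$. Its complement has probability $O(J^{-1/4})$ and contributes $O(J^{-1/8})$ by Cauchy–Schwarz. It follows that $E\|w-\tilde w\|^2=O(1)$, and

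$$E\Lambda\le\big(\sqrt{2F(u)}+O(1)\big)^2. \tag{10}$$

The Lebesgue density of $\pi$ is proportional to the exponential of
$$-\tfrac12\|z\|^2-\tfrac12\lambda_u\Delta\Big(\sum_rc_rz_r\Big)^2.$$
The negative of this function is 1-strongly convex. Its gradient costs one projection onto $C$ and has Lipschitz constant $e^{2u}\le n^4$. These properties persist when some coordinates are fixed.

For such laws the Langevin algorithm, started near the mode, reaches any inverse polynomial total variation error in polynomially many gradient steps [6]. Gradient descent locates the mode in polynomially many steps if the fixed coordinates are polynomially bounded. This holds w.h.p., and we abandon the trial otherwise. We take the total sampling error in a trial to be $o(1)$, and analyze exact samples from now on.

(a) Round $s$ up to an integer, and take the least $u_0$ with $\dot F(u_0)\le s$. Then $su_0\le F(u_0)\le sL$, so the algorithm tries the value of $u$ in (7). For this value $F(u)\le(1+o(1))sL$.

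By (10) and Markov's inequality, $\Lambda\le2(1+\varepsilon)sL$ with probability at least $\varepsilon/(1+\varepsilon)-o(1)$. In that case (8) holds and $\ell\le(1+4\varepsilon)s$. The spare vectors and the added columns supply a matrix $W$ independent of $Y$. By Lemmas 2 and 3, with probability at least $\varepsilon/2$ a trial finds a solution on at most $(1+4\varepsilon)s+O(L)$ columns. One of the $\lceil L\rceil$ independent trials therefore succeeds w.h.p.

(b) Take $s=(2+\varepsilon)s_0$ and $u_0=L$. By (4), for large $n$,
$$F(L)\le s_0\big(\log(n/s_0)+L\big)\le sL.$$
Concavity gives $\dot F(L)\le F(L)/L\le s$. Now combine (a) with (5). ■

## 5. Existence of Solutions at the Threshold

We now complete the proof of Proposition 1. We plant a near solution in a Gaussian matrix and show that this costs only $o(sL)$ in relative entropy. We then reproduce all but $o(s)$ columns of the planted matrix from those of $G$, and use Algorithm 1 to replace the contribution of the rest.

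Take $s=(1+\varepsilon)s_0$. By (4), $F(v)\le s(L+v)$ for all $v\ge0$. Let $u_0$ be the least number with $\dot F(u_0)\le s$. Since $\dot F(v)\le F(v)/v$, (4) gives $u_0\le\varepsilon^{-1}\log(n/s_0)$. Thus (7) holds, with $u$ as defined there.

Let $f$ be the density of $\mu_u$. For $0\le\rho\le1$ put $f_\rho(y)=Ef(\rho y+\sigma g)$, where $\sigma=\sqrt{1-\rho^2}$. This is the density of $Z=\rho Y+\sigma g$ when $Y\sim\mu_u$, and it is log-concave by Prékopa's theorem. We use the same subscript for other densities.

Two general inequalities are needed. The use of Ehrhard's inequality in the first follows [13].

**Lemma 4.** *(a) If $Z$ has a positive log-concave density $p$ with relative entropy $h$, then for $\tau>0$,*
$$P\big(\log p(Z)>1+(\sqrt h+\sqrt\tau)^2\big)\le2e^{-\tau}.$$
*(b) If $\phi$ is concave with Lipschitz gradient, then $\log Ee^{\phi(g)}\le E\phi(g)+\frac12E\|\nabla\phi(g)\|^2$.*

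**Proof:** (a) By Ehrhard's inequality [7], $t\mapsto\Phi^{-1}(\gamma\{\log p\ge t\})$ is concave. So $\log p(g)$ has the law of a concave function of one standard normal variable, and we may assume $d=1$.

The Lebesgue density $\bar p$ of $Z$ is log-concave. Taking expectations in the tangent inequality for $\log\bar p$ at $Z$ gives $\sup\log\bar p\le E\log\bar p(Z)+1$. Hence
$$\log p(Z)\le h+1+\tfrac12\big(Z^2-(EZ)^2\big).$$
By (9), $|EZ|\le\sqrt{2h}$. By strong log-concavity [3], $|Z-EZ|\le\sqrt{2\tau}$ except with probability $2e^{-\tau}$. The claim follows.

(b) Let $X$ have the law $\nu$ with density proportional to $e^\phi$, coupled to $g$ as in (9). Then
$$\log Ee^{\phi(g)}=E\phi(X)-H(\nu)\le E\big[\phi(g)+\nabla\phi(g)'(X-g)-\tfrac12\|X-g\|^2\big].$$
Maximizing over $X-g$ gives the result. ■

**Lemma 5.** *(a) There is $\Theta=o(sL)$ such that, for $Y\sim\mu_u$ and every $\rho\in(0,1)$,*

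$$P\big(\log f_\rho(Z)>\rho^2sL+s\log(1/\sigma)+\Theta\big)\le e^{-sL^{3/4}}. \tag{11}$$

*(b) Conditioning $\mu_u$ on a suitable set of measure $1-o(1)$ gives a density $\tilde f$ such that, uniformly for $v\in[0,\infty]$ and $\kappa=1-e^{-2v}$,*

$$E\tilde f(g)\tilde f_\kappa(g)\le\exp\big(sL+s\min\{v,u\}+o(sL)\big). \tag{12}$$

**Proof:** (a) We first work with $Y\sim\mu_{u_0}$ and $\lambda=\lambda_{u_0}$, and show that

$$h(v)\le s(L+v+1)\qquad(v>0). \tag{13}$$

For $v\ge u_0$ this follows from $h\le F(u_0)$. Otherwise $u_0>0$, so that
$$s=\dot F(u_0)=(1+\lambda)E\Delta(Y)^2.$$
Let $M(y)$ be the Hessian of $\Delta^2/2$. It exists almost everywhere and has eigenvalues in $[0,1]$. Integration by parts gives
$$E\operatorname{tr}M(Y)=(1+\lambda)E\Delta(Y)^2=s,\qquad E\|Y\|^2=d-\lambda E\Delta(Y)^2\ge d-s.$$

The Brascamp–Lieb inequality [4] bounds the covariance of a log-concave law by the expected inverse Hessian of its potential. Given $Z$, the potential of $Y$ has Hessian $\sigma^{-2}I+\lambda M$. Put $\chi=\lambda\sigma^2/(1+\lambda\sigma^2)$. By convexity, $1/(1+\lambda\sigma^2t)\le1-\chi t$ on $[0,1]$. Therefore
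$$E\|Y-E[Y\mid Z]\|^2\le E\operatorname{tr}(\sigma^{-2}I+\lambda M(Y))^{-1}\le\sigma^2(d-\chi s).$$
Equivalently, $E\|E[g\mid Z]\|^2\ge\sigma^2d+\rho^2\chi s$. We also have $E\|Z\|^2\ge d-\rho^2s$ and $EZ'g=\sigma d$. On expanding the square in (6), the terms in $d$ cancel, leaving
$$\dot h(v)\ge s(\chi-\sigma^2)\ge s\big(1-e^{2(v-u_0)}-e^{-2v}\big).$$
Integration from $v$ to $u_0$ gives $h(v)\le F(u_0)-s(u_0-v-1)$, which proves (13).

For $\sigma\le1/L$ use (13) directly. For $\sigma>1/L$ use (13) at $v=\log L$, followed by entropy contraction. In both cases
$$h(v)\le\rho^2sL+s\log(1/\sigma)+O(s\log L).$$
Also $h(v)\le F(u_0)=O(sL)$. Apply Lemma 4(a) to the smoothed density of $\mu_{u_0}$, with $\tau=sL^{7/8}$.

Finally, $f$ is at most $e^{F(u)-F(u_0)}\le e^{3sL^{3/4}}$ times the density of $\mu_{u_0}$, and the same bound holds after smoothing. Passing to $\mu_u$ multiplies both density values and probabilities by at most this factor. This proves (11) with $\Theta=O(sL^{15/16})$.

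(b) Now let $h$ refer to $\mu_u$. Since $0\le h=O(sL)$, the mean value theorem gives points
$$v_i\in[i\sqrt L,(i+1)\sqrt L],\qquad1\le i\le\lceil u/\sqrt L\rceil,$$
with $\sum_i\dot h(v_i)=O(s\sqrt L)$. Put $\kappa_i=\rho_i^2=1-e^{-2v_i}$.

We have $f_{\kappa_i}(y)=Ef_{\rho_i}(\rho_iy+\sigma_ig)$. Apply Lemma 4(b) to this expectation, and then average over $y=Y$. Using (6), (11) and $\log f_{\rho_i}\le F(u)$, we obtain
$$E\big(\log f_{\kappa_i}(Y)-s(L+v_i)-\Theta\big)_+\le F(u)e^{-sL^{3/4}}+\tfrac12\dot h(v_i).$$
By Markov's inequality, w.h.p. $\log f_{\kappa_i}(Y)\le s(L+v_i)+\Theta+sL^{3/4}$ for all $i$. Condition on this set. Then $\tilde f\le2f$, and (12) holds with $v_i$ in place of $\min\{v,u\}$ at each $\kappa_i$.

The left side of (12) is nondecreasing in $\kappa\in[0,1]$, as its Hermite expansion shows. Every $v\le u$ has some $v_i\in[v,v+2\sqrt L]$, which proves (12) for such $v$. For $v>u$, use $\tilde f\le2e^{F(u)}\le2e^{s(L+u)}$. ■

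We next define the planted matrix. Put
$$j=\lceil(1+2\varepsilon)s\rceil,\qquad N=\lceil e^{(1-\varepsilon)L}\rceil,$$
so that $j\log N\ge sL$. Divide $jN$ coordinates into $j$ groups of size $N$. Independently in each group, choose one position uniformly and give it a uniform value in $(1+e^{-u}\mathbb Z)\cap[1,1+1/L]$. Call the resulting vector $\bar x$, and put $x=\bar x/\|\bar x\|$.

Given $x$, let $\Gamma\in R^{d\times jN}$ have density $\tilde f(\Gamma x)$. Then $Y=\Gamma x$ has density $\tilde f$. Given $(x,Y)$, the restriction of $\Gamma$ to $x^\perp$ is standard Gaussian.

**Lemma 6.** *The law of $\Gamma$ has relative entropy $o(sL)$.*

**Proof:** The density of $\Gamma$ is $\Omega(\Gamma)=E_{\hat x}\tilde f(\Gamma\hat x)$, where $\hat x$ is an independent copy of $x$. Since $\log\Omega\le O(sL)$ everywhere, it suffices to show that $\log\Omega(\Gamma)\le o(sL)$ w.h.p.

Let $T$ be the intersection of the supports of $x$ and $\hat x$. Given $x$, each of the $2^j$ possible sets $T$ has probability at most $N^{-|T|}$. Split $\Omega=\Omega_1+\Omega_2$ according to whether $|T|<j(1-1/L)$ or not.

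*Small intersections.* Let $x_T$ agree with $x$ on $T$ and vanish elsewhere, and put $\rho=\|x_T\|$. Then $\sigma^2\ge1/(4L)$ and $\rho^2\le(1+1/L)^2|T|/j$. So the threshold in (11) is at most $|T|\log N+o(sL)$.

For nonempty $T$, the vector $\Gamma x_T/\rho$ has the law of $\rho Y+\sigma g$. By (11), $\tilde f\le2f$ and a union bound, the event $\mathcal E$ that
$$f_\rho(\Gamma x_T/\rho)\le N^{|T|}e^{o(sL)}\quad\text{for all these }T$$
holds w.h.p.

If $W$ is a standard Gaussian matrix, then $Wx$ and $W\hat x$ are independent given the columns in $T$. The conditional mean of $f(Wx)$ is $f_\rho(Wx_T/\rho)$, or one if $T$ is empty. The mean of $f(W\hat x)$ is one. Write the planted expectation as a Gaussian expectation with weight $\tilde f(Wx)$, and for each $\hat x$ retain from $\mathcal E$ only the condition on its own $T$. This gives
$$E[1_{\mathcal E}\Omega_1(\Gamma)]\le4\sum_TN^{-|T|}N^{|T|}e^{o(sL)}=e^{o(sL)}.$$

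*Large intersections.* Fix $x$, a set $T$ with $|T|\ge j(1-1/L)\ge s+1$, and $0\le v\le u$. Suppose that $x'\hat x\ge1-e^{-2v}$. Then the unnormalized values of $\hat x$ on $T$ lie within $3\sqrt j\,e^{-v}$ of the segment $\{tx_T:\sqrt j\le t\le2\sqrt j\}$.

This region is covered by $2e^v$ balls of radius $4\sqrt j\,e^{-v}$. By comparison of volumes, each ball contains at most $(c_0e^{u-v})^{|T|}$ grid points, for an absolute constant $c_0$. Each grid point has probability at most $(Le^{-u})^{|T|}$. Summing over $T$ gives
$$P\big(|T|\ge j(1-1/L),\ x'\hat x\ge1-e^{-2v}\big)\le e^{-sL-sv+o(sL)}.$$
The conditional mean of $\tilde f(\Gamma\hat x)$ given $(x,\hat x)$ is the left side of (12) with $\kappa=x'\hat x$. Summing over the unit intervals of $v$ in $[0,u]$ and the remaining range $v\ge u$, we get $E\Omega_2(\Gamma)\le e^{o(sL)}$. Markov's inequality applied to both parts completes the proof. ■

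**Proof of Proposition 1:** In view of (5), it suffices to show that $s_*\le j+o(s)$ w.h.p.

*Step 1: copying most of the planted matrix.* Put $J=\lceil e^{\varepsilon L/3}\rceil$, and reserve $J^2$ columns of $G$ for each column of $\Gamma$. This uses $o(n)$ columns. We generate the columns of $\Gamma$ in order.

Let $p$ be the conditional density of the next column, and put $\alpha=\int\min\{p,J\}\,d\gamma$. With probability $\alpha$, scan its reserved columns, accept each with probability $\min\{p,J\}/J$, and keep the first one accepted. If none is accepted, draw an artificial column with density $\min\{p,J\}/\alpha$. With the remaining probability $1-\alpha$, draw an artificial column with density $(p-J)_+/(1-\alpha)$.

The resulting column has density exactly $p$. It is artificial with probability at most
$$1-\alpha+\alpha e^{-\alpha J}\le2(1-\alpha)+e^{-J/2}.$$
Moreover $(p-J)_+(\log J-1)\le p\log p-p+1$. Let $\mathcal I$ be the set of artificial columns. The chain rule for relative entropy and Lemma 6 give
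$$\iota:=E|\mathcal I|\le\frac{o(sL)}{\log J-1}+ne^{-J/2}=o(s).$$
Finally, draw $\bar x$ from its conditional law given $\Gamma$, so that $(x,\Gamma)$ has the planted law.

*Step 2: replacing the artificial columns.* Let $\mathcal D$ consist of $\mathcal I$, $\bar x_{\mathcal I}$ and the columns of $\Gamma$ outside $\mathcal I$. Put $\Xi=\Gamma\bar x_{\mathcal I}/\|\bar x_{\mathcal I}\|$. If $\bar x_{\mathcal I}=0$, let $\Xi$ be an independent standard Gaussian vector instead.

Each coordinate of $\bar x$ takes at most $e^u+2$ values. By subadditivity and concavity, the Shannon entropy of $(\mathcal I,\bar x_{\mathcal I})$ is at most
$$\iota\log\big(ejN(e^u+2)/\iota\big)=o(sL).$$
Conditioning on this pair increases the expected relative entropy of $\Gamma$ by at most that amount. By the chain rule and data processing, the conditional law $\nu_{\mathcal D}$ of $\Xi$ given $\mathcal D$ satisfies $EH(\nu_{\mathcal D})=o(sL)$.

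Run Algorithm 1 for $\nu_{\mathcal D}$ on unused columns of $G$, with the exact coupling (9). Then $E\Lambda=o(sL)$. By Lemma 3 we obtain $\Xi^*$ such that $(\mathcal D,\Xi^*)$ has the law of $(\mathcal D,\Xi)$. Moreover, w.h.p. some vector within $e^{-u}\sqrt{sL}$ of $\Xi^*$ lies in the span of $o(s)$ columns of $G$.

*Step 3: completion.* Choose $s'=o(s)$ such that $|\mathcal I|\le s'$ w.h.p. Delete any set of at most $s'$ indices from the support of $x$. The vectors orthogonal to $x$ and supported on the remaining indices form a space of dimension at least $j-s'-1\ge\lceil(1+\varepsilon)s\rceil$. Given $(x,Y)$, the matrix $\Gamma$ is standard Gaussian on this space.

There are $e^{o(s)}$ possible deletions, and the law of $Y$ is within $o(1)$ of $\mu_u$ in total variation. So the conclusion of Lemma 2 holds for all deletions at once w.h.p., including the deletion of $\mathcal I$.

Since $Y=\Gamma x_{\mathcal I^c}+\|x_{\mathcal I}\|\Xi$, the following statement holds w.h.p.: there are at most $j$ columns of $\Gamma$ outside $\mathcal I$ which, together with any vector within $e^{-u}\sqrt{sL}$ of $\Xi$, span a subspace that meets $K$.

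This statement involves only $(\mathcal D,\Xi)$, so it also holds w.h.p. for $(\mathcal D,\Xi^*)$. The columns outside $\mathcal I$ are columns of $G$. Adding the $o(s)$ columns of Step 2 gives $s_*\le j+o(s)$. As $\varepsilon$ is arbitrary, the proposition follows. ■

## 6. Linear Equalities and Inequalities

Consider (2) with independent standard Gaussian matrices $A\in R^{m\times n}$ and $B\in R^{k\times n}$. Let $a$ and $b$ be nonrandom vectors for which $x=0$ is infeasible. Put $\psi(\beta)=-\log\Phi(-\beta)$ and

$$D=\inf_{t>0}\Big\{\tfrac12t^2\|a\|^2+\sum_{i=1}^k\psi(tb_i)\Big\},\qquad s_1=\max\Big\{m,\ \frac{D}{\log(n/D)}\Big\}. \tag{14}$$

The quotient is read as zero when $D=0$.

**Proposition 3 (Asymptotically Optimal Solution of Problem (2)).** *Suppose that $m+D\ll n$ and $s_1\gg\log n$. Then $s_*/s_1\to1$ in probability, and w.h.p. Algorithm 2 returns a feasible $x$ with $\|x\|_0\le(1+10\varepsilon)s_*$.*

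**Proof:** Here $K=\{a\}\times\{y:y\ge b\}$. We claim that

$$F(u)\le mu+D\quad(u\ge0),\qquad F(u)\ge(1-o(1))D-O\big(u+\log(2+D)\big)\quad(u\to\infty), \tag{15}$$

uniformly in $m,k,a,b$. The upper bound follows from $\Delta(g)\le\operatorname{dist}(g,tK)$ by integrating one coordinate at a time.

For the lower bound, let $g_1$ be standard normal and put
$$\psi_\kappa(\beta)=-\log E\exp\big(-\kappa(\beta-g_1)_+^2/2\big).$$
For every $\eta\in(0,1)$ there is an arbitrarily small $\alpha>0$ such that, for all large $\kappa$,

$$\psi_\kappa(\beta)\ge(1-\eta)\,\psi((1+\alpha)\beta)\quad\text{for all real }\beta. \tag{16}$$

To see this, choose $\beta_0$ large, then $\alpha$ small, then $\kappa$ large, and consider three ranges.

- For $\beta\ge\beta_0$ and $\kappa\ge3$, we have $\psi_\kappa(\beta)\ge\kappa\beta^2/(2+2\kappa)$, while $\psi(\beta)\sim\beta^2/2$ as $\beta\to\infty$.
- For $\beta\le-\beta_0$, we have $\psi_\kappa(\beta)\ge(1-e^{-\kappa\alpha^2\beta_0^2/2})\,\Phi((1+\alpha)\beta)$, while $\psi(\beta)\sim\Phi(\beta)$ as $\beta\to-\infty$.
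- On $[-\beta_0,\beta_0]$, $\psi_\kappa$ converges uniformly to the positive continuous function $\psi$.

Integrating coordinatewise again, (16) gives, for large $\kappa$,

$$\sup_{t>0}E\exp\big(-\kappa\operatorname{dist}(g,tK)^2/2\big)\le e^{-(1-\eta)D}. \tag{17}$$

It remains to discretize $t$. Rescale $K$ so that its point $y_0$ of least norm is a unit vector. This changes neither $C$ nor $D$. For $\hat t\ge t$, convexity gives $tK+(\hat t-t)y_0\subset\hat tK$. Also $\operatorname{dist}(y,tK)\ge t-y_0'y$.

Put $\lambda=\lambda_u\ge1$. For each $y$ there is therefore a positive multiple $t$ of $\lambda^{-1/2}$ with
$$\operatorname{dist}(y,tK)\le\Delta(y)+2\lambda^{-1/2},\qquad t\le y_0'y+\Delta(y)+2.$$
The points with $y_0'y>\sqrt{2D}$ or $\Delta(y)>\sqrt{2D}$ contribute at most $2e^{-D}$ to the expectation in (3). For the others, sum (17) with $\kappa=\lambda/2$ over the possible values of $t$. This gives
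$$e^{-F(u)}\le2e^{-D}+e^2(2\sqrt{2D}+2)\sqrt\lambda\,e^{-(1-\eta)D},$$
which proves (15).

Now let $L=\log(n/s_1)$, so that $D\le s_1L$. By (15) and concavity,
$$F(\varepsilon L)\le(1+\varepsilon)s_1L,\qquad \dot F(\varepsilon L)\le\frac{F(\varepsilon L)-F(\sqrt L)}{\varepsilon L-\sqrt L}\le m+o(s_1).$$
Hence Proposition 2(a) applies with $s=(1+2\varepsilon)s_1$ and $u_0=\varepsilon L$. It gives a solution with at most $(1+8\varepsilon)s_1$ nonzero components w.h.p.

Conversely, $s_*\ge m$ almost surely. Indeed, fewer than $m$ columns of $A$ are linearly independent, and their span misses $a$ if $a\ne0$. When $s_1>m$, we have $s_1L=(1+o(1))D$. Lemma 1 with $u=\sqrt L$ and (15) then give $s_*\ge(1-o(1))s_1$ w.h.p. Both assertions follow. ■

**Remark.** The two costs in (14) combine by a maximum rather than a sum. The columns selected for the inequalities also supply, through the spare vectors of Algorithm 1, the degrees of freedom that solve the equalities.

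## 7. Conclusion and Outlook

For a Gaussian matrix and a convex constraint that does not depend on it, the function $F$ determines the minimal ℓ₀ norm asymptotically whenever $\log n\ll s_0\ll n$. In that range, polynomially many convex programs come within a factor $2+\varepsilon$ of the minimum. For independent linear equalities and inequalities they come within a factor $1+\varepsilon$.

We do not know whether the factor two can be lowered for every convex set. Our polynomial has high degree, and we make no claim of practical efficiency. It would be valuable to prove comparable guarantees for the successive linearization method of [8], and to treat an active bound on $\|x\|_\infty$ and sparsity proportional to $n$.
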